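# A TWO FUNCTION MINIMAX THEOREM FOR NONLINEAR MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semicontinuous functions on a product of two compact spaces, the two function minimax inequality of Fan and Simons is shown to remain true when the arithmetic mean is replaced by any symmetric, monotone, strict mean of class $C^1$. A continuous mean of this kind can violate the inequality only if it has two kinks of opposite signs, and a locally Lipschitz mean which violates it is given. The pairs of such means of class $C^2$ for which the inequality holds are determined.

## 1. Introduction

This paper concerns the inequality

$$(*)\qquad \inf_{y\in Y}\sup_{x\in X}f(x,y)\le \sup_{x\in X}\inf_{y\in Y}g(x,y)$$

for two functions $f\le g$, when $f$ is convexlike in $y$ and $g$ is concavelike in $x$ with respect to nonlinear means.

For one function, the choice of means hardly matters. Fan [6] and König [11] used arithmetic means, Irle [9] replaced them by general averaging functions, and Simons [16] derived such results from connectedness. The theorems for two functions fall into three groups: (1) Topological theorems, such as Fan [7], Kindler [10] and the metaminimax theorem of Lin–Yu [13], which is our starting point. (2) Theorems based on arithmetic means, such as that of Fan and Simons (see [15], [17]) and its extensions by Stefanescu [18] and Bachir [3]. (3) Nonlinear theorems with mixed conditions linking $f$ and $g$, such as Lin–Quan [12], Forgó–Joó [8] and Cheng–Lin [5].

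We seek a two function counterpart of Irle's theorem, with one condition on $f$ and a separate condition on $g$. Theorem 6 shows that this is false for general means, even if the same mean is used on both sides. Theorem 1 shows that, for semicontinuous functions on compact spaces and a common symmetric mean, every failure comes from a pair of kinks. Hence $(*)$ holds for every symmetric $C^1$ mean and for every convex or concave mean (Theorem 8). No algebraic identity or invariance is required of the mean. We know of no earlier theorem which covers all smooth means. For two different symmetric $C^2$ means, Theorem 9 gives a necessary and sufficient condition.

The main tool is Theorem 5. It implies that the compositions of a symmetric mean lying between two quasi-arithmetic means approximate a quasi-arithmetic mean. This may be compared with Aczél's theorem [1], which obtains a quasi-arithmetic representation from the bisymmetry identity. For quasi-arithmetic bounds on iterated means, see Pasteczka [14].

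Let $I$ be an open interval. Let $f^*$ and $g_*$ denote the left and right sides of $(*)$. Operations and inequalities on vectors, including strict inequalities, are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. A *scale* is a continuous strictly increasing function. We write
$$A(s,t)=\frac{s+t}2,\qquad A_u^\lambda(s,t)=u^{-1}\big((1-\lambda)u(s)+\lambda u(t)\big).$$

DEFINITIONS. 1. A *mean* is a continuous function $M:I^2\to I$, nondecreasing in each variable, such that $\min(s,t)<M(s,t)<\max(s,t)$ for $s\ne t$. Its *reflection* is $-M(-s,-t)$. For a scale $u$, the mean $M^u$ is defined by $M^u(u(s),u(t))=u(M(s,t))$.

2. The function $f$ is *$M$-convexlike* if for all $y_1,y_2\in Y$ there is $y\in Y$ with $f(\cdot,y)\le M(f(\cdot,y_1),f(\cdot,y_2))$. The function $g$ is *$M$-concavelike* if for all $x_1,x_2\in X$ there is $x\in X$ with $g(x,\cdot)\ge M(g(x_1,\cdot),g(x_2,\cdot))$.

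3. A symmetric mean $K$ has an *upper kink* at $z$ if
$$\limsup_{s,t\to z,\ s\neq t}\frac{K(s,t)-A(s,t)}{|t-s|}>0.$$
It has a *lower kink* at $z$ if the corresponding lower limit is negative.

## 2. Main results

THEOREM 1. *Let $X$ and $Y$ be nonempty compact spaces, let $f,g:X\times Y\to I$, and let $K$ be a symmetric mean. Suppose that*

(i) *$f\le g$;*

(ii) *$f$ is $K$-convexlike and $g$ is $K$-concavelike;*

(iii) *each $f(x,\cdot)$ is lower semicontinuous and each $g(\cdot,y)$ is upper semicontinuous;*

(iv) *there are no points $z<z'$ such that $K$ has a lower kink at $z$ and an upper kink at $z'$.*

*Then $(*)$ holds.*

The proof follows Theorem 5. Until then, $K$ is an arbitrary symmetric mean.

A set of vectors is *stable* if it contains $K(P,Q)$ whenever it contains $P$ and $Q$. A *word* is an expression $\mu(s,t)$ built from $s$ and $t$ by repeated use of $K$. Its *weight* $|\mu|$ is its value at $(0,1)$ when $K$ is replaced by $A$. Every dyadic rational in $[0,1]$ is a weight. Put $h_0(s,t)=t$ and $h_{n+1}(s,t)=K(s,h_n(s,t))$. Then $|h_n|=2^{-n}$ and $h_n(s,t)\to s$. For $n\ge1$ and $s\ne t$, the point $h_n(s,t)$ lies strictly between $s$ and $t$.

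A function $\varphi$ on an interval is *$K$-convex* if $\varphi(K(s,t))\le A(\varphi(s),\varphi(t))$, and *$K$-concave* if $-\varphi$ is $K$-convex. For $K$-convex $\varphi$,
$$\varphi(\mu(s,t))\le(1-|\mu|)\varphi(s)+|\mu|\varphi(t).\tag{1}$$
Let $Z^+$ be the set of points having no neighbourhood which carries a strictly increasing $K$-convex function. Define $Z^-$ in the same way with $K$-concave functions. Both sets are closed in $I$. For $s\le t$ put
$$s\triangleleft t=\inf_{\varepsilon>0}\sup_{|\mu|\le\varepsilon}\mu(s,t),\qquad \sigma(s,t)=\sup\big(\{s\}\cup(Z^+\cap(s,t))\big).$$
For $s\ge t$, interchange $\inf$ and $\sup$ and use $Z^-\cap(t,s)$.

LEMMA 2. (a) *Let $s<t$. Then $s\triangleleft t\ge\sigma(s,t)$, and $s\triangleleft t$ belongs to $Z^+$ unless it equals $s$.*

(b) *If $[s,t]$ misses $Z^+$, then it carries a strictly increasing $K$-convex function which is continuous on $(s,t)$.*

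(c) *For $P,Q\in I^m$ there are words $\mu_n$ with $|\mu_n|\to0$ and $\mu_n(P,Q)\to P\triangleleft Q$. A closed stable set containing $P$ and $Q$ contains $P\triangleleft Q$ and $\sigma(P,Q)$.*

*The reflected forms of* (a) *and* (b) *hold for $Z^-$.*

PROOF. (a) On $[s,t]$ put $w(x)=\inf\{|\mu|:\mu(s,t)\ge x\}$. This function is nondecreasing and $K$-convex, and $w(s)=0$. It is positive to the right of $z=s\triangleleft t$. If $x<y$ and $w(x)=w(y)$, then (1) applied to $h_n(y,s)$ for large $n$ gives $w(y)=0$. Hence $w$ is strictly increasing on $[z,t]$, so $(z,t)$ misses $Z^+$.

Suppose that $z>s$ and $z\notin Z^+$. Take a strictly increasing $K$-convex $\varphi$ on $[c,d]$, with $s<c<z<d$ and $\varphi(c)=0$. Extend it by constants on both sides. Since $K$ is monotone, the extension is $K$-convex up to $d$.

If $z=t$, put $\Phi=\varphi$. Otherwise take $d<t$ and put $\Phi=\max(\varphi,\Lambda w)$, where $\Lambda w(d)\ge2\varphi(d)$. Then $\Phi$ is $K$-convex on $[s,t]$, because for $y>d$ we have $\varphi(K(x,y))\le\varphi(d)\le\Phi(y)/2$. It is nondecreasing, vanishes at $s$, and is positive on $(c,t]$. By (1), $s\triangleleft t\le c$, a contradiction.

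(b) By (a), $s\triangleleft t=s$, so $w$ is strictly increasing. Let $s<z<t$. Applying (1) to $h_n(z,t)$ gives $w(z+)=w(z)$. If $y>z$, then $K(x,y)>z$ for $x<z$ close to $z$, so $2w(z)\le w(z-)+w(y)$. Letting $y\downarrow z$ gives $w(z-)=w(z)$.

(c) For each $i$ choose a word $\mu_i$ of weight at most $\varepsilon$ with $\mu_i(P_i,Q_i)$ within $\varepsilon$ of $P_i\triangleleft Q_i$. The word
$$\mu_m(\cdots\mu_2(\mu_1(s,t),t)\cdots,t)$$
has weight at most $m\varepsilon$, and it moves $s$ at least as far towards $t$ as each $\mu_i$ does. Letting $\varepsilon\to0$ proves the assertions about $\triangleleft$. By (a), $\sigma(s,t)=\lim_n s\triangleleft h_n(t,s)$. $\square$

We next measure the curvature of a nonsmooth mean by the familiar device of averaging over dilations.

Let $T$ be a bounded open interval, and let $\langle s,t\rangle$ denote the open interval between $s$ and $t$. A *chart* is a bi-Lipschitz scale whose derivative has bounded variation. A *kernel* is a symmetric Borel function $k$ on $T^2$ such that $|k(s,t)|\le|t-s|\,\nu\langle s,t\rangle$ for some finite positive measure $\nu$.

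For a kernel $k$, let $\rho_n$ be the measure with density
$$\frac{8\,k(s,t)}{n\,(t-s)^3}\quad\text{on}\quad\{e^{-2n}<t-s<e^{-n}\}.$$
Fubini's theorem gives $|\rho_n|(U^2)\le8\nu(U)$ for every open interval $U$. Fix a free ultrafilter on the positive integers. The weak* limit $\rho$ of $\rho_n$ along it is carried by the diagonal. We regard $\rho$ as a measure on $T$, so that $|\rho|\le8\nu$.

Let $[k]$ be the nonatomic part of $\rho$. The map $k\mapsto[k]$ is linear and positive, and it commutes with restriction to subintervals. For other measures, a subscript $c$ denotes the nonatomic part.

LEMMA 3. (a) *Let $\Psi$ be a bounded symmetric Borel function which has a limit $\psi(z)$ at $(z,z)$ for all but countably many $z$. Then $[\Psi k]=\psi[k]$.*

(b) *Let $x$ map an interval onto $T$, and let $x$ or $-x$ be a chart. Then $[k(x(s),x(t))]=0$ if and only if $[k]=0$.*

(c) *Let $\varphi$ be Lipschitz with $\varphi'$ of bounded variation, and put $\Delta_\varphi(s,t)=A(\varphi(s),\varphi(t))-\varphi(A(s,t))$. Then $[\Delta_\varphi]=(\varphi'')_c$.*

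PROOF. (a) Let $\rho'$ be the limit measure for $\Psi k$. For open intervals $U$ containing $z$,
$$|\rho'-\psi(z)\rho|(U)\le8\nu(U)\sup_{U^2}|\Psi-\psi(z)|.$$
Now differentiate with respect to $\nu$.

(b) Substitute $x(s),x(t)$ for $s,t$ in the defining integrals. This multiplies $k$ by
$$\left|\frac{x(t)-x(s)}{t-s}\right|^3\frac1{|x'(s)x'(t)|},$$
whose diagonal limit is $|x'|$ outside a countable set. Since $x$ is bi-Lipschitz, the change in the region of integration has mass $O(1/n)$. Apply (a).

(c) The function $\Delta_\varphi$ is a kernel with $\nu=|\varphi''|$, and $8h^{-2}\Delta_\varphi(z-h/2,z+h/2)\,dz$ tends weakly to $\varphi''$ as $h\to0$. $\square$

Call a symmetric mean $K$ on $T$ *tame* if there are a $K$-concave chart $v$ and a $K$-convex chart $w$. Then $A_v^\lambda\le\mu\le A_w^\lambda$ for every word $\mu$ of weight $\lambda$. Hence there are $c>0$ and a multiple $\nu$ of $|v''|+|w''|$ such that
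$$|\mu(s,t)-s|\ge c\lambda|t-s|,\qquad |\mu(s,t)-s-\lambda(t-s)|\le\lambda|t-s|\,\nu\langle s,t\rangle.\tag{2}$$
In particular, $K-A$ is a kernel.

Let $r^-(z)$ and $r^+(z)$ be the lower and upper limits of $b/a$ as $a,b\downarrow0$ subject to $K(z-a,z+b)=z$. The inequalities for $v$ and $w$ give
$$\frac{w'(z-)}{w'(z+)}\le r^-(z)\le r^+(z)\le\frac{v'(z-)}{v'(z+)}.\tag{3}$$
Call a tame mean *balanced* if $[K-A]=0$ and $r^-r^+=1$ everywhere. The mean $A$ is balanced, and so is the reflection of a balanced mean.

LEMMA 4. *Let $K_0,\dots,K_d$ be balanced means on $T_0,\dots,T_d$. Let $C$ be a relatively closed subset of $T_0\times\dots\times T_d$ which is stable when $K_i$ acts on the $i$-th coordinate. Suppose that $C$ is increasing, that is, $Q\ge P\in C$ implies $Q\in C$. Then $C$ is convex.*

PROOF. We use induction on $d$, the case $d=0$ being clear. Let $C'$ be the projection of $C$ to $T_1\times\dots\times T_d$, and let $\Omega$ be its interior. The relative closure of $C'$ is convex by induction. It has the same interior as the increasing set $C'$, so $\Omega$ is convex.

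Fix $s_0\in T_0$ and put $F(P)=\min\{s\ge s_0:(s,P)\in C\}$ on $C'$. Then $F$ is nonincreasing, its sublevel sets are convex by induction, and
$$F(\mu(P,Q))\le\mu(F(P),F(Q)).\tag{4}$$
Since $s_0$ is arbitrary and $C$ is the closure of its interior, it suffices to prove that $F$ is convex on every open box $B$ with $\overline B\subset\Omega$. Below, $L$ denotes various constants and $\nu_i$ is the measure in (2) for $K_i$.

*Regularity of $F$.* Take $Q=P-\delta\mathbf 1$ in (4), with $\delta>0$ small and fixed. By (2),
$$F(P-c\lambda\delta\mathbf 1)\le F(P)+L\lambda$$
for $P\in B$ and dyadic $\lambda\in[0,1]$. As $F$ is monotone, it is Lipschitz on $B$.

Let $\gamma$ be a segment in $B$ with unit speed, and put $\varphi=\gamma_0=F\circ\gamma$. For $0\le i\le d$ put $k_i(s,t)=(K_i-A)(\gamma_i(s),\gamma_i(t))$. With $P=\gamma(A(s,t))$ and $Q=P+(k_1,\dots,k_d)$, inequality (4) gives
$$F(Q)-F(P)\le\Delta_\varphi+k_0.\tag{5}$$
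Thus $\Delta_\varphi\ge-L\sum_{i=0}^d|k_i|$.

The sublevel sets of each $\gamma_i$ are intervals. So a given number lies strictly between $\gamma_i(s)$ and $\gamma_i(s+h)$ only for $s$ in a set of measure at most $2h$. By (2), $\int|k_i(s,s+h)|\,ds\le Lh^2$. Dividing by $h^2$ and letting $h\to0$, we find that $\varphi''$ is bounded below by a measure of total variation at most $L$. Since $\varphi'$ is bounded, its variation is bounded uniformly in $\gamma$. Therefore $\partial_e\partial_eF$ is a finite measure for every direction $e$. By polarization, $\nabla F\in BV(B)$.

*Corners along coordinate lines.* Let $\gamma$ be parallel to the $i$-th axis and parametrized by the $i$-th coordinate. Then $\varphi(K_i(s,t))\le K_0(\varphi(s),\varphi(t))$. After reflecting $K_i$ we may assume that $\varphi$ is nondecreasing. Suppose that its one-sided slopes at $z$ satisfy $\ell_->\ell_+\ge0$. Put $z'=\varphi(z)$.

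If $K_i(z-a,z+b)=z$, then $K_0(\varphi(z-a),\varphi(z+b))\ge z'$. Decreasing the second argument until equality holds, we obtain
$$r_0^-(z')\le(\ell_+/\ell_-)\,r_i^-(z).$$
In particular $\ell_+>0$. So every pair close to $z'$, on opposite sides of it, has the form $\varphi(z-a),\varphi(z+b)$ with $a,b$ small. If its $K_0$-mean is $z'$, then $K_i(z-a,z+b)\le z$. Decreasing $a$ until equality holds, we obtain
$$r_0^+(z')\le(\ell_+/\ell_-)\,r_i^+(z).$$
The product of the two inequalities gives $\ell_-\le\ell_+$, a contradiction. Thus $\varphi''$ has no negative atoms.

*Corners along other lines.* We use two facts from [2, §§3.9, 3.11] about a vector function $G\in BV(B)$. First, the jump part of $DG$ is $(G^+-G^-)\otimes\mathbf n\,\mathcal H^{d-1}$ on the jump set, where $\mathbf n$ is the unit normal. Second, $G$ has bounded variation on almost every line parallel to $e$, and the jump part of $\partial_eG$ is the integral of the atomic parts of the derivatives on these lines.

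For $G=\nabla F$ the jump part is symmetric, so it has the form $\theta\,\mathbf n\otimes\mathbf n\,\mathcal H^{d-1}$. Its diagonal entries are nonnegative by the result for coordinate lines. Hence $\theta\ge0$. It follows that $\varphi''$ has no negative atoms on almost every line in any given direction.

*The nonatomic part.* Suppose that $F$ is differentiable at $P$. Let $|\mu|\to0$ in (4) and use (2). For $Q\in B$ we get
$$\nabla F(P)\cdot(Q-P)\le F(Q)-F(P)+\Psi\sum_{i=1}^d|Q_i-P_i|,$$
where
$$\Psi=L\Big(\nu_0\langle F(P),F(Q)\rangle+\sum_{i=1}^d\nu_i\langle P_i,Q_i\rangle\Big).$$

Fix a direction with no zero coordinate. On almost every line $\gamma$ in this direction, $\nabla F\circ\gamma$ exists and agrees almost everywhere with a function $p$ of bounded variation. By (5), for almost all $(s,t)$,
$$\Delta_\varphi\ge-k_0+\sum_{i=1}^dp_i(A(s,t))\,k_i-\Psi\sum_{i=1}^d|k_i|.$$
Work on an interval where $\varphi$ or $-\varphi$ is a chart. There $[k_i]=0$ for all $i$, by Lemma 3(b). Also $\Psi\to0$ at $(z,z)$ unless some $\gamma_i(z)$ is an atom of $\nu_i$, which happens for only countably many $z$. Lemma 3(a) and (c) give $(\varphi'')_c\ge0$ on the interval.

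Such intervals cover all but countably many points of $\{\varphi'\ne0\}$. The nonatomic part of the derivative of a function of bounded variation on the line vanishes on each level set of that function [2, Proposition 3.92]. Hence $(\varphi'')_c\ge0$ everywhere.

Thus $F$ is convex on a dense set of lines, and so on $B$. $\square$

THEOREM 5. *Let $K$ be a symmetric mean and let $J\subset I$ be an open interval which misses $Z^+\cup Z^-$. Then there is a scale $u$ on $J$ with the following property. For every $\lambda\in[0,1]$ there are words $\mu_n$ such that $|\mu_n|\to\lambda$ and $\mu_n\to A_u^\lambda$ locally uniformly on $J^2$.*

PROOF. Words are monotone and $A_u^\lambda$ is continuous, so it suffices to approximate on finite sets.

First let $T$ be an open interval with compact closure in $J$. Lemma 2(b) gives a $K$-concave scale $v$ and a $K$-convex scale $w$ on a larger interval. Passing to $K^v$, we may assume that $v$ is the identity. Then $K\ge A$, so $w$ is convex and is a chart on $T$. Thus $K$ is tame on $T$.

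By (3), the numbers $\log(r^-(z)r^+(z))$ are absolutely summable. Choose a chart $u$ such that the derivative of $\log u'$ has nonatomic part $[K-A]$ and has mass $-\frac12\log(r^-(z)r^+(z))$ at each $z$. The choice of the atoms gives $r^-r^+=1$ for $K^u$. Moreover,
$$(K^u-A)(u(s),u(t))=\Psi\cdot(K-A)(s,t)-\Delta_u(s,t),$$
where $\Psi$ is the difference quotient of $u$ between $A(s,t)$ and $K(s,t)$, or its right derivative if these coincide. By Lemma 3 and the chain rule, the bracket of the right side is $u'[K-A]-(u'')_c=0$. Hence $K^u$ is balanced.

Let $P,Q\in T^d$, and let $H$ be the closure of the set of vectors $(|\mu|,u(\mu(P,Q)))$. This compact set is stable under $(A,K^u,\dots,K^u)$. Apply Lemma 4, with these means and their reflections, to the set of vectors which dominate $(z,-z)$ for some $z\in H$. This set is convex. Since $(z',-z')\ge(z,-z)$ implies $z'=z$, the set $H$ is convex too. It contains $(0,u(P))$ and $(1,u(Q))$, which proves the assertion on $T$.

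Now take $T_n\uparrow J$, with scales $u_n$ normalized to be $0$ and $1$ at two fixed points. On a fixed interval containing these points, with $v,w$ as above, (1) and its concave form show that $u_n\circ v^{-1}$ is convex and $u_n\circ w^{-1}$ is concave for large $n$. So the $u_n$ are locally bounded and equicontinuous. A subsequence converges locally uniformly to a nondecreasing function $u$ with the same two properties. Convexity makes $u$ strictly increasing where $u>0$, and concavity does so where $u<1$. Thus $u$ is a scale, and $A_{u_n}^\lambda\to A_u^\lambda$ along the subsequence. $\square$

PROOF OF THEOREM 1. For an $m\times m'$ matrix $a$ with entries in $I$, let $H_c$ and $H_r$ be the smallest closed stable sets containing its columns and its rows, respectively. They are compact. Put
$$\beta=\min_{P\in H_c}\max_iP_i,\qquad\alpha=\max_{P\in H_r}\min_jP_j.$$

*Step 1. A minimal matrix.* Suppose that $g_*<\gamma<\gamma'<f^*$. By compactness and (iii), there are $x_1,\dots,x_m$ with $\max_if(x_i,\cdot)>\gamma'$ on $Y$, and $y_1,\dots,y_{m'}$ with $\min_jg(\cdot,y_j)<\gamma$ on $X$. By (i) and (ii), the matrix $(f(x_i,y_j))$ has $\alpha\le\gamma<\gamma'\le\beta$.

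Among all matrices with $\alpha<\beta$, choose $a$ with $m+m'$ least. Then $m,m'\ge2$. By (iv), either there is no upper kink above $\beta$ or there is no lower kink below $\alpha$. Reflecting $K$ and replacing $a$ by $-a^T$ interchanges these cases. We therefore assume that *$K$ has no upper kink above $\beta$*.

Let $C\subset I^m$ consist of the vectors which dominate a point of $H_c$. Let $R\subset I^{m'}$ consist of those dominated by a point of $H_r$. These sets are closed and stable, $\beta\mathbf 1\in C$, and $\alpha\mathbf 1\in R$.

Deleting a row does not increase $\alpha$, so by minimality it decreases $\beta$. Hence for each $i$ there is $Q^i\in C$ with $Q^i_l<\beta$ for all $l\ne i$. Replacing it by $h_n(\beta\mathbf 1,Q^i)$, we may take $Q^i$ arbitrarily close to $\beta\mathbf 1$. If $P\in C$, $P\le\beta\mathbf 1$ and $P_i<\beta$, then $h_n(P,Q^i)<\beta\mathbf 1$ for large $n$, which is impossible. The same argument applies to $R$. Thus
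$$P\in C,\ P\le\beta\mathbf 1\ \Rightarrow\ P=\beta\mathbf 1;\qquad P\in R,\ P\ge\alpha\mathbf 1\ \Rightarrow\ P=\alpha\mathbf 1.\tag{6}$$

*Step 2. A minimal pattern.* Given disjoint sets $E^+,E^-$ of matrix positions, let $B(x,y;c)$ be the matrix with entries $x_e$ on $E^+$, entries $y_e$ on $E^-$, and $c$ elsewhere. A *pattern* consists of such sets, with nonempty union $E$, and of vectors $b^+>\alpha\mathbf 1$ on $E^+$ and $b^-<\beta\mathbf 1$ on $E^-$, such that

- the columns of $B(\max(b^+,\beta),b^-;\beta)$ lie in $C$;
- the rows of $B(b^+,\min(b^-,\alpha);\alpha)$ lie in $R$.

The matrix $a$ gives a pattern, with $E^+=\{e:a_e>\alpha\}$ and $E^-$ its complement. By (6), both $E^+$ and $E^-$ are nonempty in every pattern.

Take a pattern with $|E|$ least. Then $b^+>\beta\mathbf 1$, since a position with $b_e^+\le\beta$ could be removed from $E^+$. Likewise $b^-<\alpha\mathbf 1$. Keeping $E^\pm$ fixed, minimize $\sum b_e^+-\sum b_e^-$ over the compact set of patterns obtained by decreasing $b^+$ and increasing $b^-$. The resulting pattern has the following property.

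(7) *No other pattern arises from it by removing positions, decreasing $b^+$ and increasing $b^-$.*

Put $\overline b=\max b_e^+$, $\underline b=\min b_e^-$ and $J=(\underline b,\overline b)$.

*Step 3. Chains.* Let $S$ be the set of vectors $x$ with $\beta\mathbf 1\le x\le b^+$ such that $x_e=x_{e'}$ whenever $b_e^+=b_{e'}^+$. Define $S'$ in the same way from $b^-\le y\le\alpha\mathbf 1$. For $x,x'\in S$ write $x\to x'$ if $x\le x'$ and there is $y\in S'$ such that the rows of $B(x,y;\alpha)$ lie in $R$ and the columns of $B(x',y;\beta)$ lie in $C$. An *$n$-chain* is a sequence of $n$ consecutive arrows.

This relation is closed and stable. It persists when $x$ is decreased or $x'$ is increased within $S$. By (7), $x\to x$ holds exactly when $x=b^+$.

Every $x<b^+$ in $S$ has a successor $x'<b^+$. Indeed, choose $n\ge1$ with $h_n(b^+,\alpha\mathbf 1)\ge x$ and put $y=h_n(b^-,\alpha\mathbf 1)>b^-$. Then choose $l\ge1$ with $h_l(b^-,\beta\mathbf 1)\le y$ and put $x'=\max(x,h_l(b^+,\beta\mathbf 1))$.

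Let $x^0=\beta\mathbf 1\in S$. For every $\xi<b^+$ there is $k$ such that all $k$-chains from $x^0$ end at points dominating $\xi$. Otherwise a diagonal argument would give an infinite chain with some coordinate $e$ bounded by $\xi_e$. Its limit $x\neq b^+$ would satisfy $x\to x$.

We claim the following.

(8) *Let $x^0\to x^1$, let $\xi\in S$, and suppose that all $k$-chains from $x^0$ end at points dominating $\xi$. If $\mu(x^0,\xi)\ge x^1$, then $k|\mu|\ge1$.*

Let $\delta_n$ be the largest $\delta$ for which there is an $n$-chain from $x^0$ to $b^+-\delta\mathbf 1$. By the preceding paragraphs, $\delta_n>0$ and $\delta_n\downarrow0$. An optimal $(n+k)$-chain dominates $\xi$ after $k$ steps, so there is an $n$-chain from $\xi$ to $b^+-\delta_{n+k}\mathbf 1$.

Apply $\mu$ to an optimal $n$-chain from $x^0$ and this chain from $\xi$. Then prefix the arrow $x^0\to\mu(x^0,\xi)$. We obtain an $(n+1)$-chain from $x^0$ to
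$$\mu(b^+-\delta_n\mathbf 1,\ b^+-\delta_{n+k}\mathbf 1).$$
Fix $\varepsilon>0$. Since $K$ has no upper kink at $b_e^+$, induction on the word gives
$$\mu(s,t)\le s+(|\mu|+\varepsilon)(t-s)$$
for $s\le t$ near $b_e^+$. Hence for all large $n$,
$$\delta_n-\delta_{n+1}\le(|\mu|+\varepsilon)(\delta_n-\delta_{n+k}).$$
Summing over $n\ge n_0$ gives $\delta_{n_0}\le(|\mu|+\varepsilon)k\delta_{n_0}$. This proves (8).

*Step 4. The interval $J$ misses $Z^+\cup Z^-$.* Apply $\sigma(\beta,\cdot)$ to the entries of $B(b^+,b^-;\beta)$, and $\sigma(\alpha,\cdot)$ to those of $B(b^+,b^-;\alpha)$. By Lemma 2(c), the columns of the first matrix stay in $C$ and the rows of the second stay in $R$. We have
$$\sigma(\beta,b_e^+)=\max(\sigma(\alpha,b_e^+),\beta),\qquad\sigma(\alpha,b_e^-)=\min(\sigma(\beta,b_e^-),\alpha).$$
Remove the positions at which $\sigma(\alpha,b_e^+)=\alpha$ or $\sigma(\beta,b_e^-)=\beta$.

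If any position remains, we have a pattern, which by (7) is the original one. Each $b_e^+$ is then a limit from the left of points of $Z^+$. Choose $x^1<b^+$ with $x^0\to x^1$. Choose $\xi\in S$ with $\xi<b^+$ such that every interval $(x_e^1,\xi_e)$ meets $Z^+$. By Lemma 2, $\mu(x^0,\xi)\ge x^1$ for words of arbitrarily small weight. This contradicts (8).

So all positions are removed, that is,
$$Z^+\cap(\alpha,\overline b)=\emptyset,\qquad Z^-\cap(\underline b,\beta)=\emptyset.$$
Take $Q^1,Q^2$ with all coordinates in $(\alpha,\overline b)$. Then $\sigma(Q^1,Q^2)\le Q^1$. By (6), $Q_1^2<\beta<Q_1^1$. If $\beta\in Z^-$, the first coordinate of $\sigma(Q^1,Q^2)$ is therefore at most $\beta$, contrary to (6). Thus $\beta\notin Z^-$, and likewise $\alpha\notin Z^+$.

It follows that $[\alpha,\beta]$ misses $Z^+\cup Z^-$, so $\sigma(b_e^\pm,\beta)=\sigma(b_e^\pm,\alpha)$. By Lemma 2(c) these numbers form a pattern, and by (7) they equal $b_e^\pm$. Hence $Z^-$ misses $(\beta,\overline b)$ and $Z^+$ misses $(\underline b,\alpha)$. This completes the step.

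*Step 5. The pattern has only two values.* Let $u$ be the scale on $J$ given by Theorem 5. The sets $u(C\cap J^m)$ and $u(R\cap J^{m'})$ are convex. By separation, there are probability vectors $p,q$ such that
$$p\cdot u(P)\ge u(\beta)\ \text{ on }C\cap J^m,\qquad q\cdot u(P)\le u(\alpha)\ \text{ on }R\cap J^{m'}.\tag{9}$$
The vectors $Q^i$ show that $p>0$, and similarly $q>0$. Put
$$\omega^\pm=\sum_{(i,j)\in E^\pm}p_iq_j,\qquad\omega=\omega^++\omega^-.$$

Each column $P$ of $B(b^+,b^-;\beta)$ is the limit of the points $h_n(P,\beta\mathbf 1)\in C\cap J^m$. Applying (9) to those for a column containing $\underline b$, we see that $u$ is bounded below if it is bounded above. The rows give the converse. If $u$ is bounded, extend it continuously to $\overline J$. Then (9) gives
$$\omega u(\beta)\le\sum_{E^+}p_iq_j\,u(b_{ij}^+)+\sum_{E^-}p_iq_j\,u(b_{ij}^-)\le\omega u(\alpha),$$
which is false. Hence $u(J)=\mathbb R$.

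By Theorem 5, it follows that $s\triangleleft\overline b=\overline b$ and $s\triangleleft\underline b=\underline b$ for $s\in J$. By Lemma 2(a), $s\triangleleft t=s$ for $s,t\in J$. Applying $\beta\triangleleft\cdot$ to the columns and $\alpha\triangleleft\cdot$ to the rows therefore removes exactly the positions whose entries lie in $J$. By (7), $b^+=\overline b\mathbf 1$ and $b^-=\underline b\mathbf 1$.

*Step 6. The contradiction.* Identify $J$ with $\mathbb R$ by $u$. The elements of $S$ and $S'$ are now single extended real numbers. Let $x_0=\beta$, let $x_{k+1}$ be the least successor of $x_k$, and let $y_k\in S'$ correspond to this arrow. The $x_k$ are finite by Step 3. By (9), the $y_k$ are finite and
$$\omega\beta-\omega^+x_{k+1}\le\omega^-y_k\le\omega\alpha-\omega^+x_k.\tag{10}$$
In particular $x_{k+1}-x_k\ge\beta-\alpha$, so $x_k\to\infty$.

Every $k$-chain from $x_0$ ends at or above $x_k$. If $(x_1-x_0)/(x_k-x_0)<\lambda\le1$, Theorem 5 gives words with weights tending to $\lambda$ and with $\mu(x_0,x_k)\ge x_1$. Thus (8) yields
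$$x_k-x_0\le k(x_1-x_0).$$
So $x_{k+1}-x_k$ is bounded along a subsequence. By (10), along this subsequence both $B(x_{k+1},y_k;\beta)$ and $B(x_k,y_k;\alpha)$, divided by $\omega^+x_k$, tend to
$$D=B(1/\omega^+,-1/\omega^-;0).$$

The columns $D^j$ of $D$ therefore lie in the recession cone of the closed convex set $C\cap\mathbb R^m$. Its rows lie in the recession cone of $R\cap\mathbb R^{m'}$. By (9), $pD\ge0$ and $Dq\le0$. Since $pDq=0$ and $p,q>0$, we get $pD=0$ and $Dq=0$. Consequently
$$-D^j=\sum_{l\ne j}(q_l/q_j)D^l$$
also lies in the recession cone, and $\beta\mathbf 1-tD^j\in C$ for all $t\ge0$.

Return to the original scale, choose a column $j$ which meets $E$, and let $t\to\infty$. We find that $C$ contains the $j$-th column of $B(\underline b,\overline b;\beta)$, as well as that of $B(\overline b,\underline b;\beta)$. The $K$-mean of these two columns has the entry $K(\underline b,\overline b)$ at the positions in $E$, and $\beta$ elsewhere. By (6), $K(\underline b,\overline b)\ge\beta$. The same argument for a row gives $K(\underline b,\overline b)\le\alpha$. This contradicts $\alpha<\beta$. $\square$

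REMARK 1. The proof shows that under (iv) every matrix has $\beta\le\alpha$. This is a nonlinear form of von Neumann's theorem for matrix games.

Conversely, a matrix $a$ with distinct rows, distinct columns and $\alpha<\beta$ gives a counterexample to $(*)$. Take $X=H_r$ and $Y=H_c$. Put $f(x,y)=y_i$ if $x$ is the $i$-th row, and $f(x,y)=\min a$ otherwise. Put $g(x,y)=x_j$ if $y$ is the $j$-th column, and $g(x,y)=\max a$ otherwise. Then (i)–(iii) hold, $f^*=\beta$ and $g_*=\alpha$. This also works with different means for the columns and the rows.

Condition (iv) cannot be omitted.

THEOREM 6. *There is a symmetric, locally Lipschitz mean $K$ on $\mathbb R$, of class $C^\infty$ off the diagonal, for which conditions* (i)–(iii) *of Theorem 1 do not imply $(*)$.*

PROOF. Let $\tau=0.001$. Let $\Theta$ be a nondecreasing $C^\infty$ function equal to $\tau$ on $(-\infty,13]$, to $0.95$ on $[15,21]$, and to $1-\tau$ on $[22,\infty)$. Put
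$$K(s,t)=(1-\Theta(s+t))\min(s,t)+\Theta(s+t)\max(s,t),\qquad a=\begin{pmatrix}16&0\\4&12\end{pmatrix}.$$
Then $K$ is a mean with the stated regularity. For $s,t\in[0,1]$ put
$$P_s=(15,11)+s(-15,1),\qquad Q_t=(15,11)+t(1,-7),$$
$$P'_s=(5,1)+s(11,-1),\qquad Q'_t=(5,1)+t(-1,11).$$
Let $C$ consist of the vectors dominating some $P_s$ or $Q_t$. Let $R$ consist of those dominated by some $P_s'$ or $Q_t'$. These sets contain the columns and the rows of $a$, respectively. We show that both are stable.

Take two points on one of the four segments, with parameters $s<s'$. In the coordinate whose range has length $1$, their mean agrees with the point of parameter $\tau s+(1-\tau)s'$. In the other coordinate, the required inequality follows from $\tau\le\Theta\le1-\tau$.

For $P_s$ and $Q_t$, both coordinate sums are at least $15$. Hence
$$K(P_s,Q_t)\ge(15,11)+(0.95t-0.75s,\ 0.95s-0.35t).$$
This dominates $P_{s/20}$ if $s\ge t$, and $Q_{t/20}$ if $t\ge s$.

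The second coordinate of $K(P_s',Q_t')$ is $1-(1-\tau)s+11\tau t$. If $s\le1/4$, the first is $5-(1-\tau)t+11\tau s$. The point is then dominated by $P'_{\tau s}$ if $s\ge t$, and by $Q'_{\tau t}$ if $t\ge s$. If $s>1/4$, the first coordinate is at most $5+11(0.95s)$ and the second is at most $1-(1-45\tau)s$. The point is then dominated by $P'_{0.95s}$.

Thus $\beta\ge11$ and $\alpha\le5$, and Remark 1 applies. $\square$

## 3. Applications of the main theorem

Symmetry can be removed by the classical construction of compound means; see [4, Chapter 8].

LEMMA 7. *Let $M$ be a mean. Put $(s_0,t_0)=(s,t)$ and*
$$(s_{n+1},t_{n+1})=(M(s_n,t_n),M(t_n,s_n)).$$
*Then $s_n$ and $t_n$ have a common limit $K(s,t)$, and $K$ is a symmetric mean. If $X,Y$ are compact, condition* (iii) *of Theorem 1 holds, $f$ is $M$-convexlike and $g$ is $M$-concavelike, then $f$ is $K$-convexlike and $g$ is $K$-concavelike.*

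PROOF. The closed intervals between $s_n$ and $t_n$ are nested. They shrink to a point because $M$ is continuous and strict. The limit is symmetric, monotone and strict. It is continuous, being both an increasing and a decreasing limit of continuous functions.

Given $y,y'\in Y$, induction gives $y_n\in Y$ with $f(\cdot,y_n)\le s_n(f(\cdot,y),f(\cdot,y'))$. By lower semicontinuity, a cluster point of $(y_n)$ satisfies the required inequality for $K$. The argument for $g$ is the same. $\square$

THEOREM 8. *Let $X,Y$ be nonempty compact spaces, and let $f,g:X\times Y\to I$ satisfy conditions* (i) *and* (iii) *of Theorem 1. Let $f$ be $M$-convexlike and $g$ be $M$-concavelike, where the mean $M$ satisfies one of the following conditions.*

(a) *$M$ is of class $C^1$ near the diagonal, and both partial derivatives are positive on the diagonal. (The latter is automatic if $M$ is symmetric.)*

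(b) *$M\le A_u^\lambda$ or $M\ge A_u^\lambda$, for some scale $u$ on $I$ and some $\lambda\in[0,1]$.*

(c) *$M$ is a convex or a concave function.*

*Then $(*)$ holds.*

PROOF. Let $K$ be the mean of Lemma 7.

(a) Fix $z\in I$ and put $\lambda=\partial_2M(z,z)\in(0,1)$. As $s,t\to z$,
$$M(s,t)=s+(\lambda+o(1))(t-s).$$
Thus $s_1+t_1=s+t+o(|t-s|)$, and $|t_1-s_1|\le\theta|t-s|$ near $z$ for some $\theta<1$. Summing over the iteration gives $K-A=o(|t-s|)$. So $K$ has no kinks, and Theorem 1 applies.

(b) Passing to $u\circ f$, $u\circ g$ and $M^u$, we may assume that $u$ is the identity. Then $s_n+t_n$ is always nonincreasing or always nondecreasing. Hence $K\le A$ or $K\ge A$, and one kind of kink is absent.

(c) A supporting affine function of $M$ at a point of the diagonal agrees with $M$ on the whole diagonal. It is therefore a weighted arithmetic mean, and (b) applies. $\square$

For a symmetric mean $M$ of class $C^2$ put $r_M(z)=4\,\partial_1^2M(z,z)$. For $M=A_u^{1/2}$ with $u$ of class $C^2$ and $u'>0$, this is the Arrow–Pratt index $u''/u'$, which is classically used to compare quasi-arithmetic means.

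THEOREM 9. *Let $M$ and $N$ be symmetric means of class $C^2$. Consider nonempty sets $X,Y$ and functions $f\le g$ with values in $I$, such that $Y$ is a compact space, each $f(x,\cdot)$ is lower semicontinuous, $f$ is $M$-convexlike and $g$ is $N$-concavelike. The following are equivalent.*

(a) *$(*)$ holds for all such $X,Y,f,g$.*

(b) *$(*)$ holds whenever, in addition, $X$ is compact and each $g(\cdot,y)$ is upper semicontinuous.*

(c) *$r_M\le r_N$ on $I$.*

PROOF. Let $w$ be of class $C^2$ with $w'>0$. By Taylor's formula, as $s,t\to z$,
$$w(M(s,t))-A(w(s),w(t))=\tfrac18\big(w'(z)r_M(z)-w''(z)+o(1)\big)(t-s)^2.$$
So $w$ is $M$-convex near each point where $w''/w'>r_M$, and $M$-concave near each point where $w''/w'<r_M$. In particular $Z^+=Z^-=\emptyset$.

Let $u$ be the scale of Theorem 5, and let $u_M$ be an increasing solution of $u_M''=r_Mu_M'$. By (1), $w\circ u^{-1}$ is convex if $w''/w'=r_M+\varepsilon$, and concave if $w''/w'=r_M-\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $u_M\circ u^{-1}$ is affine. Hence Theorem 5 holds for $M$ with the scale $u_M$, and likewise for $N$ with $u_N$.

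Clearly (a) implies (b). Suppose that (c) fails, say $r_M(z)>c_1>c_2>r_N(z)$. Take scales with $v''/v'=c_1$ and $w''/w'=c_2$. On a short interval $[s,t]$ around $z$, the scale $v$ is $M$-concave and $w$ is $N$-convex. Consider the matrix with rows $(s,t)$ and $(t,s)$, using $M$ for the columns and $N$ for the rows. Then $v(P_1)+v(P_2)\ge v(s)+v(t)$ on $H_c$, and the reverse inequality holds for $w$ on $H_r$. Hence
$$\beta\ge A_v^{1/2}(s,t)>A_w^{1/2}(s,t)\ge\alpha.$$
By Remark 1, (b) fails.

Finally assume (c), and let $\gamma\in I$ with $\gamma<f^*$. Choose $x_1,\dots,x_m$ with $\max_if(x_i,\cdot)>\gamma$ on $Y$. Let $C$ be the closure in $I^m$ of the set of vectors dominating some $(f(x_i,y))_i$. By Theorem 5, $u_M(C)$ is convex. So there is a probability vector $p$ with
$$\sum_ip_i\,u_M(f(x_i,y))\ge u_M(\gamma)\qquad(y\in Y).$$
By (c), $u_N\circ u_M^{-1}$ is convex, so the same inequality holds for $u_N$.

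Each $f(x_i,\cdot)$ attains its minimum. Hence, given $\varepsilon>0$, we may truncate these functions from above at a point of $I$ and keep the sum at least $u_N(\gamma)-\varepsilon$. By Theorem 5, the function $u_N^{-1}(\sum p_iu_N(s_i))$ is a uniform limit, on compact boxes, of compositions of $N$. Since $g\ge f$ and $g$ is $N$-concavelike, there is $x\in X$ with $u_N(g(x,\cdot))\ge u_N(\gamma)-2\varepsilon$ on $Y$. Thus $g_*\ge\gamma$, and (a) follows. $\square$

REMARK 2. The logarithmic mean $(t-s)/(\log t-\log s)$ has index $-2/(3z)$, and the power mean of order $p$ has index $(p-1)/z$. If $M$ is this power mean and $N$ is the logarithmic mean, the statements of Theorem 9 hold exactly when $p\le1/3$. With the two means interchanged, they hold exactly when $p\ge1/3$. The case $M=N=A$ of (a) is the theorem of Fan and Simons for midpoints.

REMARK 3. Condition (iv) of Theorem 1 is sufficient but not necessary, since it is enough that it hold for $K^u$ in some scale $u$. We do not know whether the compactness of $X$, which is not needed in Theorem 9(a), can be removed from Theorems 1 and 8.
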